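# A Short Proof of Fidelity for Pairwise Preference Multileaving

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise Preference Multileaving (PPM), due to Oosterhuis and de Rijke, compares many rankers using clicks on a single result list. Their main theorem states that PPM is *considerate* and has *fidelity*. We give a short and complete proof built on one count: every considerate list leaves the same number of eligible documents below a given rank. This count caps the credit that a relevant document can earn for any ranker, and a Pareto dominating ranker attains every cap.

The original argument tacitly applies its assumptions on single clicks to pairs of clicks. We state these pair-level assumptions and prove the theorem under them, for any rankers, documents and cut-off rank. We also show that they cannot be omitted: with conditions on single clicks alone, the theorem is false.

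## 1 Introduction

An online comparison of rankers should find the right winner without showing users poor results. Oosterhuis and de Rijke [8] formalize these two demands as *fidelity* and *considerateness*, and design PPM to meet both. Considerateness is immediate from their construction. Fidelity is the substance of the result, and for it they sketch an argument that compares the mistakes of two rankers.

Two questions guide this paper:

- **RQ1** Under which assumptions on clicks is the guarantee for PPM true?
- **RQ2** Does it have a short and complete proof?

The first question has to be asked because fidelity is defined through single clicks, whereas PPM scores pairs of documents. The definition leaves the distribution of the inferred pairs open, and with that freedom the statement fails. What we prove is therefore the theorem with the click assumptions read at the level of pairs, which is how the original argument uses them.

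Our contributions are:

1. Counterexamples to the guarantee under single-click conditions alone (Section 4).
2. A short proof of the guarantee under pair-level conditions (Section 5). It depends only on Section 3.
3. A small change to PPM that restores fidelity in two natural settings where it fails (Section 6).

## 2 Related Work

Multileaved comparisons were introduced by Schuth et al. [12] and developed further by, among others, Brost et al. [1]. Hofmann et al. [4] defined fidelity for two rankers, and Oosterhuis and de Rijke [8] extended it to many. The inference of document preferences from clicks follows Joachims et al. [6]. Cancelling position bias by randomizing a pair symmetrically is the idea behind FairPairs, by Radlinski and Joachims [11].

To our knowledge, the only argument for the fidelity of PPM is the one in [8], which reappears in [7, Chapter 2]. Iizuka et al. [5] cite the guarantee in a study of the efficiency of interleaving. Other work gives negative results for other methods. Three common interleaving methods can misjudge which ranker attracts more clicks [9], and a direct multileaved extension of trust-aware interleaving loses fidelity [13].

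We take three ideas from [8], and prove what we need of them:

- two documents are interchangeable from their threshold onwards;
- reweighting puts pairs with the same threshold on an equal footing;
- relevant documents can be treated one at a time.

What is new in our proof is the cap on the credit of a single ranking, which replaces the comparison between two sets of mistakes.

## 3 A Framework for the Guarantee

Fix a query and a finite set of documents $D$ with labels $\mathit{rel}(d)\in\{0,1\}$. Each ranker $i$ supplies a ranking $\mathbf l_i$ of $D$. We write $r(d,\mathbf l)$ for the rank of $d$ in a list $\mathbf l$, with rank 1 at the top, and $\mathbf m_x$ for the document at rank $x$ of the displayed list $\mathbf m$.

### 3.1 Considerateness

Define the *entry rank* $e(d)=\min_i r(d,\mathbf l_i)$ and the *choice set* $\Omega_t=\{d: e(d)\le t\}$. A list is **considerate** if, for every $t$, its top $t$ documents belong to $\Omega_t$. Each $\mathbf l_i$ is considerate. The definition gives the count on which our proof rests:

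$$\text{a considerate list has exactly } |\Omega_t|-t \text{ documents of } \Omega_t \text{ below rank } t. \tag{1}$$

### 3.2 Pairwise Preference Multileaving

*List construction.* For $x=1,\dots,|D|$, PPM draws $\mathbf m_x$ uniformly from the documents of $\Omega_x$ that it has not yet placed.

*Document preferences.* From the clicks $\mathbf c$, PPM infers $a>_{\mathbf c}b$ when $a$ is clicked, $b$ is not, and the position of $b$ meets a condition. Two versions of this condition appear in [8].

- The *verbal rule*, given in the text and read as in [6]: $b$ is above $a$ or directly below $a$.
- The *formula rule* [8, Eq. 7]: $b$ is above some click or directly below some click.

The rules coincide when there is at most one click.

*Ranker preferences.* The *threshold* of a pair $a,b$ is $\max\{e(a),e(b)\}$. Let $G_{ab}$ be the event that neither document is displayed above the threshold. If $G_{ab}$ occurs and $a>_{\mathbf c}b$, each ranker that puts $a$ above $b$ gains $1/\Pr(G_{ab})$, and each other ranker loses that amount. The outcome $P_{ij}$ is the total of ranker $i$ minus the total of ranker $j$. Here we follow the defining Equations 10 and 14 of [8], from which its pseudocode deviates.

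Define the *value* of a pair by

$$\Delta(a,b)=\Pr(a>_{\mathbf c}b\mid G_{ab})-\Pr(b>_{\mathbf c}a\mid G_{ab}),$$

with $\Delta(a,b)=0$ if $\Pr(G_{ab})=0$. Then $\Delta(b,a)=-\Delta(a,b)$, and by linearity of expectation

$$E[P_{ij}]=2\sum_{\substack{a\text{ above }b\text{ in }\mathbf l_i\\ a\text{ below }b\text{ in }\mathbf l_j}}\Delta(a,b). \tag{2}$$

### 3.3 Fidelity

In [8], clicks are *uncorrelated* if the click probability at a rank does not depend on the document shown there. They are *correlated*, with cut-off $k$, if $p_x>q_x$ for $x<k$ and $p_x=q_x=0$ for $x\ge k$. Here $p_x$ and $q_x$ are the click probabilities of a relevant and a non-relevant document at rank $x$.

Pareto domination concerns the relevant documents that some ranker places above rank $k$, that is, those with $e(d)<k$. Ranker $i$ *Pareto dominates* ranker $j$ if it ranks each of them at least as high as $j$ does, and one of them higher. **Fidelity** consists of two requirements.

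1. Under uncorrelated clicks, $E[P_{ij}]=0$ for all $i,j$.
2. Under correlated clicks, if $i$ Pareto dominates every other ranker, then $E[P_{ij}]>0$ for all $j\ne i$.

We use the following pair-level forms of the two click conditions.

- **(U)** The probability $\Pr(\mathbf m_x>_{\mathbf c}\mathbf m_y\mid\mathbf m)$ is a number $f_{xy}$ that depends only on the two ranks.
- **(C)** There are no clicks at ranks $x\ge k$, and $\Pr(\mathbf m_x>_{\mathbf c}\mathbf m_y\mid\mathbf m)$ is a function $f_{xy}(\mathit{rel}(\mathbf m_x),\mathit{rel}(\mathbf m_y))$ of the two ranks and labels. Moreover $f_{xy}(1,0)\ge f_{xy}(0,1)$, strictly if $x<k$ and $y=x+1$.

Condition (U) holds under either rule whenever the distribution of the clicked ranks does not depend on $\mathbf m$.

Condition (C) holds under the verbal rule whenever ranks are clicked independently with the probabilities $p_x,q_x$. Indeed, $f_{xy}=0$ for $y>x+1$, and otherwise

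$$f_{xy}(1,0)=p_x(1-q_y)\ \ge\ q_x(1-p_y)=f_{xy}(0,1). \tag{3}$$

For $x<k$ the inequality is strict, because $p_x>q_x$ and $q_y<1$. The probabilities may vary arbitrarily with the rank, so position bias and trust bias are both allowed.

## 4 An Assessment of the Existing Guarantee

The argument in [8] passes from single clicks to pairs in two places. Its Equation 18 asserts that swapping two documents preserves the probability of an inferred preference. The step from its Equation 24 to Equation 25 asserts that pairs with the same labels and the same distribution of ranks contribute equally. Conditions (U) and (C) are our formalization of these steps. The examples below show that the single-click conditions do not suffice.

### 4.1 Uncorrelated clicks

Take the rankings $\mathbf l_1=ABC$, $\mathbf l_2=BAC$ and $\mathbf l_3=CAB$. PPM displays all six orders with equal probability.

The user tosses a fair coin. On the list $BCA$, the coin decides between clicking only rank 1 and clicking ranks 2 and 3. On every other list, it decides between clicking everything and clicking nothing. Each rank of each list is then clicked with probability $1/2$.

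Under either rule, $A>_{\mathbf c}B$ has probability $1/12$ and $B>_{\mathbf c}A$ never occurs. Hence $E[P_{12}]=1/6$, and Requirement 1 fails.

### 4.2 Correlated clicks

Let $R_1,\dots,R_6$ be relevant, let $N_1,\dots,N_4$ be non-relevant, and put $k=11$. Consider

$$\begin{aligned}
\mathbf l_1&=R_1\,N_1\,R_2\,N_2\,N_3\quad R_3\,R_4\,R_5\quad R_6\,N_4,\\
\mathbf l_2&=R_1\,N_2\,R_2\,N_1\,N_3\quad R_3\,R_4\,R_5\quad N_4\,R_6,\\
\mathbf l_3&=N_2\,N_3\,R_1\,R_2\,N_1\quad R_3\,R_4\,R_5\quad N_4\,R_6.
\end{aligned}$$

Ranker 1 Pareto dominates the other two. For users who never click a non-relevant document, (2) gives

$$\tfrac12E[P_{12}]=\Delta(R_2,N_2)-\Delta(R_2,N_1)+\Delta(R_6,N_4).$$

The displayed list starts with one of six equally likely prefixes:

$$R_1N_1,\quad R_1N_2,\quad R_1N_3,\quad N_2R_1,\quad N_2N_1,\quad N_2N_3.$$

Let $N\in\{N_1,N_2\}$. The event $G_{R_2N}$ says that the prefix avoids $N$. Ranks 3 to 5 then hold $R_2$, $N$ and a third document $T$, in uniformly random order. For $N=N_2$, the document $T$ is always non-relevant. For $N=N_1$, it is $R_1$ with probability $1/4$.

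Write $\alpha$ for the probability of $R_2>_{\mathbf c}N$ when $T=R_1$, and $\beta$ for this probability when $T$ is non-relevant. For both users below, these numbers depend on nothing else, so

$$\tfrac12E[P_{12}]=\Delta(R_6,N_4)-\tfrac14(\alpha-\beta). \tag{4}$$

The documents $R_6$ and $N_4$ always occupy the last two ranks, so $\Delta(R_6,N_4)$ is the probability of a click on $R_6$.

*A cascade user, under either rule.* This user reads from the top, clicks each relevant document with probability $1/2$, and leaves after the first click [2]. A click on $R_2$ yields the preference in every order except $R_2TN$. Thus

$$\beta=\tfrac56\cdot\tfrac14=\tfrac5{24},\qquad \alpha=\tfrac16\left(2\cdot\tfrac12+3\cdot\tfrac14\right)=\tfrac7{24},\qquad \Delta(R_6,N_4)=\tfrac1{64}.$$

By (4), $E[P_{12}]=-1/96$. The dominating ranker loses.

*Independent clicks, under the formula rule.* Take $q_x=0$ for all $x$, $p_x=1$ for $x\le5$, and $p_x=\varepsilon$ for $6\le x\le10$. Then $\alpha=1$. When $T$ is non-relevant, the preference is missed exactly when the order is $R_2TN$ and none of $R_3,\dots,R_6$ is clicked. Hence $\beta=1-(1-\varepsilon)^4/6$, and

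$$\tfrac12E[P_{12}]=\varepsilon-(1-\varepsilon)^4/24.$$

This is negative for $\varepsilon=1/100$.

Both users satisfy the single-click definition of correlated clicks. Both violate (C), because a third document affects whether a preference is inferred.

## 5 A Short Proof of Fidelity

**Theorem.** *For any documents, rankers and cut-off $k$, PPM is considerate, meets Requirement 1 under (U), and meets Requirement 2 under (C).*

The first $x-1$ documents that PPM draws lie in $\Omega_x$. So at rank $x$ it has exactly $s_x=|\Omega_x|-x+1\ge1$ candidates, whatever it drew before. Its possible outputs are exactly the considerate lists. In particular, PPM is considerate and displays each $\mathbf l_i$ with positive probability.

Take a pair $a,b$ with labels $u,v$, threshold $t$ and $\Pr(G_{ab})>0$. Condition on any first $t-1$ draws that avoid both documents. From rank $t$ onwards each of the two remains a candidate until it is drawn, and at rank $x$ every candidate is drawn with probability $1/s_x$. The joint distribution $\mu_t(x,y)$ of their ranks is therefore symmetric and depends only on $t$. It is supported on $x,y\ge t$, and $\mu_t(t,t+1)=1/(s_ts_{t+1})>0$. Using the symmetry to exchange $x$ and $y$ in the second term of $\Delta$, we obtain

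$$\Delta(a,b)=\sum_{x\ne y}\mu_t(x,y)\,\bigl(f_{xy}(u,v)-f_{xy}(v,u)\bigr). \tag{5}$$

### Requirement 1

Under (U), $f_{xy}$ ignores the labels. Every value in (5) is zero, and so is (2).

### Requirement 2

Under (C), the value (5) is zero when $u=v$. When $a$ is relevant and $b$ is not, it is a number $g_t$ that depends only on the threshold, with $g_t>0$ for $t<k$ and $g_t=0$ for $t\ge k$.

For a relevant document $a$, say that a ranking *collects* the non-relevant documents $b$ that it puts below $a$. Let $W_a(\mathbf l)$ be the sum of $\Delta(a,b)$ over the documents that $\mathbf l$ collects. Then (2) becomes

$$E[P_{ij}]=2\sum_{a\text{ relevant}}\bigl(W_a(\mathbf l_i)-W_a(\mathbf l_j)\bigr). \tag{6}$$

Suppose that $i$ Pareto dominates every other ranker. Then $\mathbf l_i$ puts each relevant document $d$ with $e(d)<k$ at rank $e(d)$. Fix a relevant $a$ and let $t=e(a)$. If $t\ge k$, then $W_a=0$ for every ranking. If $t<k$, then $\mathbf l_i$ collects as much as any ranking can:

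- *Outside $\Omega_t$.* All values $\Delta(a,b)$ are non-negative, and $\mathbf l_i$ collects every non-relevant document.
- *Inside $\Omega_t$.* Each collected document $b$ is worth $g_t$: the pair has threshold $t$, and the ranking that collects $b$ is itself a possible output in $G_{ab}$. Collected documents lie below rank $t$. By (1), a ranking collects at most $|\Omega_t|-t$ of them, and fewer if $a$ itself lies below rank $t$. The ranking $\mathbf l_i$ collects exactly $|\Omega_t|-t$, since its top $t$ contains every relevant document of $\Omega_t$.

So every term of (6) is non-negative. A term is positive if $e(a)<k$ and $\mathbf l_j$ puts $a$ below rank $e(a)$. Pareto domination supplies such an $a$ for each $j\ne i$. Hence $E[P_{ij}]>0$. ∎

This answers RQ2. The argument in [8] needs a cancellation over swapped lists for Requirement 1. For Requirement 2 it needs two sets of misranked documents, an inequality between their sizes, a Bayes computation, a double sum over documents and lists, and a separate witness for strictness. Here, (5) serves both requirements, and (1) gives the inequality together with its strictness. The proof also covers the cut-off $k$ and pairs with $\Pr(G_{ab})=0$, which the original sketch leaves untreated.

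## 6 Restoring Fidelity for Other Users

In Section 4.2, the bias comes from $R_2$, which rankers 1 and 2 place at the same rank. When comparing $i$ with $j$, say that one of them *promotes* a document if it ranks that document strictly higher than the other does. Let $P'_{ij}$ be the PPM outcome restricted to pairs in which each of the two rankers promotes one document. Assigning credit by the sign of a rank difference is familiar from optimized interleaving [10]. The displayed lists are unchanged, and Requirement 1 still holds under (U) because every value is zero.

For Requirement 2, a weaker condition than (C) now suffices. Let $\mathbf m'$ be $\mathbf m$ with $a$ and $b$ swapped, and put

$$\delta=\Pr(a>_{\mathbf c}b\mid\mathbf m)-\Pr(b>_{\mathbf c}a\mid\mathbf m').$$

- **(S)** There are no clicks at ranks $x\ge k$. If $a$ and $b$ have the same label, then $\delta=0$. If only $a$ is relevant, then $\delta\ge0$, strictly when $a$ is above rank $k$ and $b$ directly follows it.

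**Proposition.** *Under (S), the outcome $P'_{ij}$ meets Requirement 2.*

*Proof.* All considerate lists have probability $\prod_x 1/s_x$, and the swap permutes those in $G_{ab}$. If there are any, $\Delta(a,b)$ is therefore the average of $\delta$ over them.

Let $i$ Pareto dominate every other ranker. In each retained term of (2), ranker $i$ promotes $a$ and ranker $j$ promotes $b$, since otherwise the two documents could not change order. By domination, either $b$ is non-relevant, so that $\Delta(a,b)\ge0$, or $e(b)\ge k$, so that $\Delta(a,b)=0$.

For a positive term, take a relevant $a$ that $i$ promotes, with $t=e(a)<k$. The top $t$ of $\mathbf l_j$ misses $a$, so it contains some $b$ outside the top $t$ of $\mathbf l_i$. This pair is retained, its threshold is $t$, and $b$ is non-relevant. The list $\mathbf l_i$ lies in $G_{ab}$, and $\mu_t(t,t+1)>0$. Hence $\Delta(a,b)>0$. ∎

Condition (S) holds in the following two settings. In both, equal labels give $\delta=0$, so suppose that only $a$ is relevant and that $a,b$ have ranks $x,y$ in $\mathbf m$.

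*Independent clicks, under either rule.* A click vector that yields the preference has probability $Kp_x(1-q_y)$ under $\mathbf m$ and $Kq_x(1-p_y)$ under $\mathbf m'$. The common factor $K$ comes from the other ranks. For $y=x+1$ these factors sum to 1, so (3) gives (S).

*Cascade users [2, 3], under the verbal rule.* Suppose the user reads from the top and never reaches rank $k$. Let $q<p<1$ be the click probabilities of non-relevant and relevant documents, and let $\sigma_0\le\sigma_1$ be the corresponding probabilities of stopping after a click. If $x\ge k$ or $y>x+1$, then $\delta=0$. Otherwise, let $K>0$ be the probability that no document above rank $x$, apart from $a$ and $b$, makes the user stop. If $y=x+1<k$, then $\delta=K\bigl(p-q+pq(\sigma_1-\sigma_0)\bigr)$. In the remaining cases $\delta=K(p-q)$. Both are positive.

## 7 Conclusion

The guarantee for PPM follows from one formula and one count. The value of a pair depends only on its labels and its threshold, and no ranking can collect more than a Pareto dominating one.

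The answer to RQ1 is that the guarantee holds under the pair-level conditions (U) and (C). In particular, it holds for independent clicks under the verbal rule. It does not follow from conditions on single clicks, and it can fail for cascade users or under the formula rule. Our examples are constructed, and they do not bear on the empirical results of [8]. Restricting PPM to pairs promoted by opposite rankers extends the guarantee but discards some pairs, and the effect of this on sensitivity remains to be measured.
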